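# Breakdown Limits for M-Estimation of Multivariate Location and Scatter without a Robust Warmstart

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A globally convergent optimizer is only guaranteed to approach some root of the estimating equations. It is robust from every warmstart only if every root is robust. We study the resulting breakdown point for affine equivariant M-estimating equations of location and scatter in dimension $p\ge2$. We assume a bounded continuous score, positive weights, and a scale score that changes sign once and stays away from zero at infinity.

In the worst case over absolutely continuous uncontaminated distributions, the breakdown point is at most $1/(p+1)$, and we prove that only the Cauchy likelihood equations attain this value. The Gaussian density power divergence equations have worst-case breakdown point zero. Both statements fail for $p=1$. At the Gaussian model, the Cauchy equations remain the unique optimum among equations of likelihood type. With a different scale equation, however, there exist monotone M-estimating equations whose breakdown point at the Gaussian model strictly exceeds $1/(p+1)$. The size of this gain is not quantified.

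**KEYWORDS**

Breakdown point; M-estimation; multiple roots; multivariate Cauchy distribution; density power divergence

## 1. Introduction

The breakdown point measures how much contamination an estimator tolerates before it becomes arbitrarily wrong. For a non-convex objective, the answer depends on which stationary point is computed. Breakdown theorems usually concern the global minimizer, whereas software returns whichever point it reaches from the warmstart.

Anum and Pokojovy (2023) addressed this issue for the minimum density power divergence (MDPD) estimator of Basu et al. (1998). Their combination of gradient descent and Newton's method approaches stationarity from any warmstart. In their univariate simulations, it retained the nominal breakdown point even when started at the sample mean and standard deviation. They proposed extending the approach to multivariate Gaussian parameters without robust warmstarts. We ask how robust such an extension can be if any M-estimating equations may replace the MDPD equations. An optimizer started at a stationary point stays there, so we require all roots to be robust.

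The closest results are classical. Maronna (1976) bounded the breakdown point of his monotone M-estimators by $1/(p+1)$, and Stahel (1981) obtained the bound $1/p$ for a wider class. Tyler (2014) found the exact value for scatter about a known center, where infinitely many weight functions attain $1/(p+1)$. Dümbgen and Tyler (2005) treated further functionals, including those based on $t$-likelihoods. The bound $1/(p+1)$ is often quoted for all affine equivariant M-estimators; see, e.g., the introduction of Roy et al. (2023). Those authors give dimension-free bounds for the MDPD estimator, but for the global minimizer and under conditions on the contamination. Chakraborty et al. (2024) discuss the difficulty of computing the multivariate MDPD estimator.

To our knowledge, the optimal equations for joint location and scatter have not been identified. For $p\ge2$ and the regular scores defined in Section 2, we prove the following.

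1. Only the Cauchy likelihood equations have breakdown point at least $1/(p+1)$ at every absolutely continuous distribution. No monotonicity, differentiability or uniqueness of roots is assumed.
2. For the MDPD equations, the infimum of the breakdown point over these distributions is zero.
3. Among equations of likelihood type, the Gaussian model alone singles out the Cauchy equations.
4. Among all regular equations, $1/(p+1)$ is not an upper bound at the Gaussian model.

Section 2 fixes the setting. Sections 3 and 4 treat the worst case and the Gaussian model. Section 5 compares the results with two simpler problems, and Section 6 concludes. All proofs are in the Supplement below.

## 2. Estimating Equations and Their Breakdown Point

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^p$ and $\Sigma$ positive definite. Write $z=\Sigma^{-1/2}(x-\mu)$, $s=|z|^2$ and $Ph=\int h\,dP$. Affine equivariant M-estimating equations have the general form (Hampel et al., 1986, Chapter 5)

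$$
\int\Psi(z)\,dP(x)=0,\qquad 
\Psi(z)=\Big(u_1(s)z,\;\;u_2(s)\big(zz^{T}-\tfrac sp I\big),\;\;\chi(s)\Big). \tag{1}
$$

The three components govern location, shape and scale. We call $\Psi$ *regular* if

a) $u_1,u_2,\chi$ are continuous on $[0,\infty)$, and $u_1,u_2>0$;

b) $\Psi$ is bounded;

c) for some $s_*>0$, $\chi<0$ on $[0,s_*)$ and $\chi>0$ on $(s_*,\infty)$, and $\liminf_{s\to\infty}\chi(s)>0$.

A level $\varepsilon$ is *safe* at a distribution $F$ if Equation (1) has a root for every $P=(1-\varepsilon)F+\varepsilon Q$, and all these roots lie in one compact subset of $\Theta$. Here $Q$ is arbitrary, so any level below a safe level is safe. With $\sup\emptyset=0$, define

$$
\varepsilon^*(F)=\sup\{\varepsilon:\varepsilon\text{ is safe at }F\},\qquad 
\underline\varepsilon=\inf\{\varepsilon^*(F):F\text{ absolutely continuous}\}.
$$

By equivariance, $\varepsilon^*(F)$ takes the same value $\varepsilon^*(\mathcal N)$ at all nondegenerate Gaussian distributions.

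Three examples are relevant. The stationary points of the Gaussian density power divergence with exponent $\alpha>0$ are the roots for the regular score

$$
u_1=u_2=e^{-\alpha s/2},\qquad \chi=(s-p)e^{-\alpha s/2}+p\alpha(1+\alpha)^{-1-p/2}. \tag{2}
$$

An objective $\frac12\log\det\Sigma+\int\rho(s)\,dP$ leads, with $u=2\rho'$, to a score of *likelihood type*,

$$
u_1=u_2=u,\qquad \chi=su(s)-p. \tag{3}
$$

Finally, $\Psi$ is a *Cauchy score* if, for some $\tau>0$ and up to a positive constant factor in each component,

$$
u_1=u_2=\frac1{s+\tau},\qquad \chi=\frac{s-p\tau}{s+\tau}. \tag{4}
$$

The constant $\tau$ only rescales $\Sigma$. Following Kent and Tyler (1991), put $\omega=(z,1)/\sqrt{1+s}$, a unit vector in $\mathbb R^{p+1}$. For $\tau=1$, the Cauchy equations are equivalent to

$$
P(\omega\omega^T)=I_{p+1}/(p+1). \tag{5}
$$

**Theorem 2.1** (Kent and Tyler, 1991; Auderset et al., 2005; Dümbgen et al., 2015). *Let $p\ge1$. If $P(V)<(q+1)/(p+1)$ for every affine subspace $V$ of dimension $q<p$, then Equation (5) has exactly one root.*

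The next fact is also essentially known (cf. Dümbgen and Tyler, 2005). Supplemental Section S1.1 gives a short proof.

**Proposition 2.2.** *A Cauchy score has $\varepsilon^*(F)=1/(p+1)$ at every absolutely continuous $F$.*

## 3. Worst-Case Rigidity of the Cauchy Equations

**Theorem 3.1.** *Let $p\ge2$ and let $\Psi$ be regular. Then $\underline\varepsilon\le1/(p+1)$, with equality if and only if $\Psi$ is a Cauchy score.*

Thus a single numerical requirement determines all three functions in Equation (1). At the optimal worst-case breakdown point, no tuning constant remains with which to improve efficiency.

The proof is in Supplemental Section S1.3. If $\underline\varepsilon=1/(p+1)$, then no finitely supported distribution with a root can put more than $p/(p+1)$ of its mass on a hyperplane. We test this condition on weighted simplices. It forces their weights to be equal and, by convex duality, their altitudes to pass through the fitted center. These two properties lead to Equation (4).

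Scores that give distant points no influence on the shape, as the MDPD score does, lie at the opposite extreme.

**Theorem 3.2.** *Let $p\ge2$ and let $\Psi$ be regular with $\liminf_{s\to\infty}su_2(s)=0$. Then $\underline\varepsilon=0$. In particular, this holds for the MDPD score (2) with any $\alpha>0$.*

See Supplemental Section S1.2 for the proof. The unfavorable distributions in both theorems can be taken to be finite Gaussian mixtures. Theorem 3.2 does not assert that $\varepsilon^*(\mathcal N)=0$.

## 4. Breakdown at the Gaussian Model

If the uncontaminated data are known to be Gaussian, robustness is needed at that model only. For equations of likelihood type, this gains nothing.

**Theorem 4.1.** *Let $p\ge2$ and let $\Psi$ be a regular score of likelihood type (3). Then $\varepsilon^*(\mathcal N)\le1/(p+1)$, with equality if and only if $u(s)=(p+1)/(s+\tau)$ for some $\tau>0$.*

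For monotone weights, the inequality is due to Maronna (1976). Our contribution is the case of equality and the removal of monotonicity. See Supplemental Section S1.4.

The conclusion changes once the scale equation is chosen separately from the weights. Put $y=1/(1+s)$. For polynomials $f,g$ and $\eta\ge0$, consider

$$
u_1=u_2=u=y\big(1+\eta f(y)\big),\qquad \chi=su-\frac p{p+1}-\eta g(y). \tag{6}
$$

At $\eta=0$, this is a Cauchy score.

**Theorem 4.2.** *For every $p\ge2$, there are polynomials $f,g$ and constants $\gamma,\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. The score (6) is regular, $u$ is decreasing in $s$, both $su$ and $\chi$ are increasing in $s$, and*

$$
\varepsilon^*(\mathcal N)\ge\frac1{p+1}+\gamma\eta .
$$

The estimator is still a weighted mean together with a multiple of the weighted covariance matrix. The proof, in Supplemental Section S1.5, obtains $f$ and $g$ by a separation argument that uses the light tails of the Gaussian distribution. By Theorem 3.1, the gain at the Gaussian model necessarily comes with a breakdown point below $1/(p+1)$ at some other distribution.

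## 5. Comparisons

### 5.1. Known Center

Suppose $\mu$ is known. Under the monotonicity conditions of Tyler (2014), the equation $P(uzz^T)=I$ has breakdown point $\min\{1/K,\,1-p/K\}$, where $K=\sup_s su(s)$. Every such weight with $K=p+1$ attains $1/(p+1)$. The rigidity in Theorems 3.1 and 4.1 therefore comes from estimating location and scatter jointly.

### 5.2. Univariate Data

For $p=1$, the shape component of $\Psi$ is absent.

**Proposition 5.1.** *Let $p=1$, and let $\Psi$ be regular with a limit $(0,\chi(\infty))$ as $|z|\to\infty$. Then*

$$
\underline\varepsilon\ge\frac{\inf|\Psi|}{\inf|\Psi|+\sup|\Psi|}>0 .
$$

See Supplemental Section S1.6. The proposition applies to the MDPD score, so Theorem 3.2 fails in the univariate setting of Anum and Pokojovy (2023).

Theorem 3.1 fails there as well. For any odd increasing diffeomorphism $\vartheta:\mathbb R\to(-\pi,\pi)$, the score $(\sin\vartheta(z),-\cos\vartheta(z))$ has $\underline\varepsilon\ge1/2$. It is a Cauchy score only if $\vartheta(z)=2\arctan(z/\sqrt\tau)$.

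## 6. Conclusions

For $p\ge2$, regular M-estimating equations can guarantee robustness of all roots at all absolutely continuous distributions only up to contamination $1/(p+1)$. Only the Cauchy equations reach this level, and the MDPD equations give no such uniform guarantee. At the Gaussian model the level can be exceeded, though not by equations of likelihood type.

Our upper bounds count all roots, including saddle points. They do not limit methods that select a particular root. We have not determined the supremum of $\varepsilon^*(\mathcal N)$ over regular scores.

## SUPPLEMENTARY MATERIALS

### S1.1. Proof of Proposition 2.2

For $\theta\in\Theta$, let $M_\theta$ be the positive multiple of

$$
\begin{pmatrix}\Sigma^{-1/2}&-\Sigma^{-1/2}\mu\\0&1\end{pmatrix}
$$

that has norm one. With $\tilde x=(x,1)$, we have $\omega=M_\theta\tilde x/|M_\theta\tilde x|$.

**Lemma S1.** *Suppose $\theta_j$ leaves every compact subset of $\Theta$. Then there is a unit vector $n$ such that, along a subsequence, $n\cdot\omega\to0$ for almost every $x$.*

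*Proof.* Along a subsequence, $M_{\theta_j}\to M\ne0$. The matrix $M$ is singular, since otherwise $\theta_j$ would converge in $\Theta$. For almost every $x$ we have $M\tilde x\neq0$, and hence $\omega\to M\tilde x/|M\tilde x|$. Take $n$ orthogonal to the range of $M$. ∎

Take $\tau=1$ and $\varepsilon<1/(p+1)$. Roots exist by Theorem 2.1. If a sequence of roots left every compact set, Lemma S1 would give $\limsup P(n\cdot\omega)^2\le\varepsilon$ along a subsequence. This contradicts Equation (5), so $\varepsilon$ is safe.

If $\varepsilon>1/(p+1)$ and $Q=\delta_{x_0}$, then $n=\omega(x_0)$ gives $P(n\cdot\omega)^2\ge\varepsilon$ for any $\theta$. Hence there is no root. ∎

### S1.2. Hyperplanes and the Proof of Theorem 3.2

In Sections S1.2–S1.4, $p\ge2$ and $\Psi$ is regular. Put $A(s)=su_2(s)$. The functions $A$ and $\sqrt s\,u_1$ are bounded, so $u_1$ and $u_2$ are bounded and vanish at infinity.

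A distribution $P$ of $z$ is called *balanced* if $P\Psi=0$. The score takes values in the space of triples consisting of a vector, a traceless symmetric matrix and a scalar. Let $\mathcal K$ be the convex hull of its range.

**Lemma S2.** *The origin is an interior point of $\mathcal K$.*

*Proof.* Otherwise there is a nonzero triple $(v,C,c)$, with $C$ symmetric and traceless, such that

$$
u_1(s)\,v\cdot z+u_2(s)\,z^TCz+c\chi(s)\ge0\quad\text{for all }z.
$$

Averaging over spheres gives $c\chi\ge0$, so $c=0$. The left side then has mean zero on each sphere and must vanish identically. Its odd and even parts give $v=0$ and $C=0$, a contradiction. ∎

**Lemma S3.** *Let $(1-\varepsilon)G+\varepsilon Q$ be balanced, where $Q$ is finitely supported and $G=\delta_a\otimes G'$ for a distribution $G'$ on $\mathbb R^{p-1}$. Let $0<\varepsilon<\varepsilon'<1$. Then $\varepsilon'$ is not safe at $F=\mathcal N(0,1)\otimes G''$, for every $G''$ in a weak neighborhood of $G'$.*

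*Proof.* The point $-\frac{1-\varepsilon'}{\varepsilon'}G\Psi$ equals $Q\Psi$ times a factor in $(0,1)$. By Lemma S2, it is interior to $\mathcal K$. Since $\Psi$ is bounded and continuous, this remains true with $G$ replaced by $\delta_a\otimes G''$ for $G''$ near $G'$. It then also holds for $G_\sigma=\mathcal N(a,\sigma^{-2})\otimes G''$ with $\sigma$ large. Hence $(1-\varepsilon')G_\sigma+\varepsilon'Q_\sigma$ is balanced for some $Q_\sigma$.

Now $G_\sigma$ is the law of $z$ under $F$ when $\mu=-a\sigma e_1$ and $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$. This parameter is therefore a root for an $\varepsilon'$-contamination of $F$. Let $\sigma\to\infty$. ∎

**Lemma S4.** *Suppose $\underline\varepsilon>0$. Let $H=\{z:e\cdot z=-a\}$, with $|e|=1$ and $a\ge0$.*

*(i) Every finitely supported balanced $P$ has $P(H)\le1-\underline\varepsilon$.*

*(ii) There are constants $c_1,c_2,c_3$ such that*

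$$
L(z)=c_1u_1(s)\,e\cdot z+c_2u_2(s)\big((e\cdot z)^2-s/p\big)+c_3\chi(s)
$$

*satisfies $L\le(1-\underline\varepsilon)/\underline\varepsilon$ on $\mathbb R^p$ and $L\le-1$ on $H$.*

We call such an $L$ a *certificate* for $H$. It integrates to zero under every balanced distribution.

*Proof.* (i) Suppose $P(H)>1-\underline\varepsilon$. Then $P=(1-\varepsilon)G+\varepsilon Q$, with $G$ carried by $H$ and $0<\varepsilon<\underline\varepsilon$. After a rotation, apply Lemma S3 with $\varepsilon'\in(\varepsilon,\underline\varepsilon)$ and $G''=G'*\mathcal N(0,\delta I)$ for small $\delta$. This gives a finite Gaussian mixture $F$ with $\varepsilon^*(F)\le\varepsilon'<\underline\varepsilon$, a contradiction.

(ii) For $v\in\mathcal K$, let $\beta(v)$ be the supremum of $P(H)$ over finitely supported $P$ with $P\Psi=v$. This function is concave, so it has a supergradient $\ell$ at the interior point $0$. By (i),

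$$
\mathbf 1_H(z)\le\beta(\Psi(z))\le1-\underline\varepsilon+\ell(\Psi(z)).
$$

Thus $-\ell\circ\Psi/\underline\varepsilon$ satisfies both inequalities. Averaging over the orthogonal maps that fix $e$ gives the stated form. ∎

For $a=0$, we may also average over $z\mapsto-z$. This gives constants $d_2,d_3$ such that, for every unit vector $e$,

$$
L_0(z)=d_2u_2(s)(e\cdot z)^2+\varphi(s),\qquad \varphi=d_3\chi-d_2A/p, \tag{S1}
$$

is a certificate for $e^\perp$. Since $p\ge2$, the hyperplane $e^\perp$ contains points of every norm. Hence $\varphi\le-1$ on $[0,\infty)$. Taking $s=0$ gives $d_3>0$, and taking $s=s_*$ gives $d_2>0$. Consequently,

$$
A(s)\ge p/d_2>0\qquad\text{for all }s\ge s_*. \tag{S2}
$$

So $\underline\varepsilon>0$ implies $\liminf_{s\to\infty}A(s)>0$, which proves Theorem 3.2. ∎

### S1.3. Proof of Theorem 3.1

*Step 1: simplices with prescribed radii.* By the radius of a point we mean its squared norm $s$. Put $q=u_1/u_2$ and $h=q^2/s$. Given $\mathbf s=(s_0,\dots,s_p)\in(0,\infty)^{p+1}$, let $\lambda>0$ be the unique number for which

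$$
y_i=\frac{\lambda h(s_i)}{1+\lambda h(s_i)},\qquad i=0,\dots,p,
$$

sum to one. It depends continuously on $\mathbf s$.

Project the standard basis of $\mathbb R^{p+1}$ onto the orthogonal complement of $(\sqrt{y_0},\dots,\sqrt{y_p})$, and identify this complement with $\mathbb R^p$. The resulting vectors satisfy

$$
v_i\cdot v_j=\delta_{ij}-\sqrt{y_iy_j},\qquad \sum_i\sqrt{y_i}\,v_i=0,\qquad \sum_iv_iv_i^T=I.
$$

Define

$$
z_i=\sqrt{s_i}\,\frac{v_i}{|v_i|},\qquad w_i=\frac{1-y_i}{A(s_i)}=\frac1{u_2(s_i)\big(s_i+\lambda q(s_i)^2\big)}.
$$

Then $w_iu_1(s_i)z_i=\sqrt{y_i/\lambda}\,v_i$ and $w_iu_2(s_i)z_iz_i^T=v_iv_i^T$. Hence

$$
\sum_iw_iu_1(s_i)z_i=0,\qquad \sum_iw_iu_2(s_i)z_iz_i^T=I,\qquad z_i\cdot z_j=-\lambda q(s_i)q(s_j)\ \ (i\ne j). \tag{S3}
$$

The distribution with masses proportional to $w_i$ at the points $z_i$ is therefore balanced exactly when

$$
D(\mathbf s):=\sum_iw_i\chi(s_i)=0.
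$$

We then speak of a *balanced simplex*.

The choice $\mathbf s=(s_*,\dots,s_*)$ gives a balanced simplex with equal masses. Any $p$ points lie on a hyperplane, so Lemma S4(i) yields $\underline\varepsilon\le1/(p+1)$. Cauchy scores attain this bound by Proposition 2.2.

From now on assume $\underline\varepsilon=1/(p+1)$, so that certificates satisfy $L\le p$. By Lemma S4(i), each vertex of a balanced simplex has mass at least $1/(p+1)$. Thus

$$
w_0=\dots=w_p\quad\text{and}\quad\sum_i\chi(s_i)=0\qquad\text{for every balanced simplex.} \tag{S4}
$$

*Step 2: existence of balanced simplices.* Let one or more radii equal $t$ and keep the others fixed. We claim that $D<0$ for small $t$.

For $i\ne j$, the inequality $y_i+y_j<1$ gives $\lambda^2h(s_i)h(s_j)<1$. Since $h(t)\to\infty$ as $t\to0$, it follows that $\lambda\to0$. So $w_i\to\infty$ at the radii equal to $t$, while $w_i\le1/A(s_i)$ at the others. As $\chi(0)<0$, the claim follows.

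If $s_1,\dots,s_p>s_*$, then $D(t,s_1,\dots,s_p)>0$ for $t\ge s_*$. By continuity, some $t\in(0,s_*)$ completes these radii to a balanced simplex.

*Step 3: every certificate has $c_2\ge0$.* Evaluate $L$ at a point of $H$ with radius $S\to\infty$. Since $u_1(S)$ and $u_2(S)$ tend to zero,

$$
c_3\chi(S)\le-1+c_2A(S)/p+o(1).
$$

Choose $t$ so that $(t,S,\dots,S)$ is balanced. By (S4), $\chi(t)=-p\chi(S)$. The mean of $L$ over the sphere of radius $t$ is $c_3\chi(t)$. Therefore

$$
p\ge c_3\chi(t)\ge p-c_2A(S)-o(1).
$$

Together with (S2), this gives $c_2\ge0$.

*Step 4: $q$ is constant on the radii of a balanced simplex.* By (S4), some vertex has radius at most $s_*$. Label it $z_0$. Fix $i\ge1$, let $H=\{e\cdot z=-a\}$ contain all vertices other than $z_i$, and let $L$ be a certificate for $H$. Then

$$
0=\sum_jL(z_j)\le L(z_i)-p,
$$

so $z_i$ maximizes $L$.

Since $z_0\in H$ and $p\ge2$, the hyperplane $H$ contains a point of radius $s_*$. There $\chi=0$ and $L\le-1$, so $(c_1,c_2)\ne(0,0)$. By Step 3, the restriction of $L$ to the sphere through $z_i$ is a nonconstant convex polynomial in $e\cdot z$. Such a polynomial is maximal only at an endpoint of its interval. Hence $z_i$ is parallel to $e$, and $z_i\cdot z_j=z_i\cdot z_0$ for all $j\ne i$.

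This holds for every $i\ge1$, so all products $z_i\cdot z_j$ with $i\ne j$ coincide. There are at least three vertices, so (S3) gives $q(s_0)=\dots=q(s_p)$.

By Step 2, any two radii above $s_*$ occur in a common balanced simplex. Thus $q$ is constant on $(s_*,\infty)$. Rescale $u_1$ so that this constant is one, and write $u=u_2$. Every balanced simplex with a radius above $s_*$ then satisfies

$$
q(s_i)=1,\qquad y_i=\frac\lambda{s_i+\lambda},\qquad z_i\cdot z_j=-\lambda\ \ (i\ne j),\qquad u(s_i)(s_i+\lambda)=\frac1{w_0}. \tag{S5}
$$

If $r$ and $S$ are two of its radii, then $\lambda\,(u(r)-u(S))=A(S)-A(r)$. Consequently, $\lambda$ stays bounded when $r$ stays bounded and $S\to\infty$.

*Step 5: for each $r>0$ and all large $S$, some balanced simplex has both radii $r$ and $S$.* We first show that $D(r,S,\dots,S)>0$ for large $S$. This is clear if $r\ge s_*$.

Let $r<s_*$. If $(t,S,\dots,S)$ were balanced for some $t\in[r,s_*]$, then (S5) would give

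$$
1\le\frac\lambda{r+\lambda}+\frac{p\lambda}{S+\lambda}.
$$

Since $\lambda$ stays bounded, this is impossible for large $S$. So $D(t,S,\dots,S)$ has no zero on $[r,s_*]$. It is positive at $t=s_*$, and hence at $t=r$.

Now $D(r,S,t,\dots,t)$, with $p-1\ge1$ copies of $t$, is positive at $t=S$. By Step 2 it is negative for small $t$, so it has a zero. This proves the assertion. By (S5), it follows that $u_1=u_2$ everywhere.

*Step 6: identification of the score.* Take a simplex from Step 5, and let $e$ be the direction of its vertex of radius $S$. By (S5), the other vertices satisfy $(e\cdot z_j)^2=\lambda^2/S\to0$ as $S\to\infty$.

Sum the certificate (S1) over the vertices. Use $L_0\le p$ at the vertex of radius $S$, keep the term $\varphi(r)$, and use $\varphi\le-1$ at the remaining $p-1$ vertices. This gives

$$
0\le p+\varphi(r)-(p-1)+o(1).
$$

Hence $\varphi(r)=-1$ for every $r>0$, that is,

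$$
d_3\chi=d_2A/p-1. \tag{S6}
$$

By (S4), every balanced simplex therefore has $\sum_iA(s_i)=p(p+1)/d_2$. Taking the trace in (S3) gives $1/w_0=(p+1)/d_2=:k$, the same number for all balanced simplices.

For the simplices of Step 5, (S5) now yields

$$
\frac k{u(r)}-r=\lambda=\frac k{u(S)}-S.
$$

Any two values of $r$ can be paired with the same large $S$. So $k/u(r)-r$ is a constant $\tau>0$, and $u=k/(s+\tau)$. Equation (S6) becomes $d_3\chi=(s-p\tau)/(p(s+\tau))$. Thus $\Psi$ is a Cauchy score. ∎

### S1.4. Proof of Theorem 4.1

Assume $\varepsilon^*(\mathcal N)\ge1/(p+1)$ and put

$$
\tau(s)=\frac{p+1}{u(s)}-s.
$$

Note that $\tau(0)>0$. By Proposition 2.2, it suffices to show that $\tau(\cdot)$ is constant.

*Step 1: a balanced distribution for each outlier position.* Fix $b>0$. For $a,\sigma\ge0$, let $G$ be the law of $(-a,\sigma W)$, where $W\sim\mathcal N_{p-1}(0,I)$. Under $G$ we have $s=a^2+\sigma^2|W|^2$. Put

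$$
r=\frac{a\,Gu}{b\,u(b^2)},\qquad\varepsilon=\frac r{1+r},\qquad P=(1-\varepsilon)G+\varepsilon\delta_{be_1}.
$$

Then $P(uz)=0$. The distribution $P$ is balanced if the two continuous functions

$$
\phi_1=a(a+b)\,Gu-\frac{\sigma^2\,\mathbb E[u(s)|W|^2]}{p-1},\qquad \phi_2=G\chi+r\chi(b^2)
$$

both vanish. Their signs are as follows.

- On the ray $a=0$, $\sigma>0$ we have $\phi_1<0$. On the ray $\sigma=0$, $a>0$ we have $\phi_1>0$.
- As $(a,\sigma)\to0$, we have $\phi_2\to\chi(0)<0$.
- As $|(a,\sigma)|\to\infty$, we have $s\to\infty$ in probability. Also $au(s)\le\sqrt s\,u(s)$, which is bounded and vanishes at infinity. Hence $r\to0$ and $\liminf\phi_2>0$.

The Poincaré–Miranda theorem, applied in polar coordinates on a quarter annulus, gives a common zero with $a,\sigma>0$.

*Step 2: a mean value inequality.* At this zero, $P(uzz^T)=I$. Its first diagonal entry and the location equation give

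$$
\varepsilon\,u(b^2)(b^2+ab)=1,\qquad Pu=\frac1{ab}. \tag{S7}
$$

Lemma S3 with $G''=G'$ gives $\varepsilon\ge\varepsilon^*(\mathcal N)\ge1/(p+1)$. By (S7), this means $ab\le\tau(b^2)$.

Moreover, $P(u\tau)=p+1-P(su)=1$, so $P\big(u(\tau-ab)\big)=0$. The contribution of the atom is nonnegative, so that of $G$ is nonpositive. Thus

$$
\frac{G(u\tau)}{Gu}\le ab\le\tau(b^2). \tag{S8}
$$

In particular, $\tau>0$ everywhere. Let $\tau_0=\inf\tau$.

*Step 3: $\liminf_{s\to\infty}\tau(s)=\tau_0$.* Suppose not. Then the infimum is attained and $\tau_0>0$.

If it is attained at some $b^2>0$, then (S8) forces $\tau=\tau_0$ on $[a^2,\infty)$, a contradiction. If it is attained at zero, let $b\to0$. By (S8), $ab\ge\tau_0$, so $a\to\infty$. Also $\inf_{s\ge a^2}\tau(s)\le\tau(b^2)\to\tau_0$, again a contradiction.

*Step 4: conclusion.* Choose $b_j\to\infty$ with $\tau(b_j^2)\to\tau_0$, and take the corresponding $a_j,\sigma_j,\varepsilon_j,G_j$. By (S8), $a_jb_j$ is bounded, so $a_j\to0$. The definition of $\tau$ gives $b_j^2u(b_j^2)\to p+1$. Hence $\chi(b_j^2)\to1$ and, by (S7), $\varepsilon_j\to1/(p+1)$. The scale equation then gives $G_j\chi\to-1/p$.

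Since $\chi(0)=-p\ne-1/p$ and $\liminf_{s\to\infty}\chi>0$, no subsequence of $\sigma_j$ tends to $0$ or $\infty$. So along a subsequence $G_j\to G$, where the law of $s$ under $G$ has support $[0,\infty)$.

The functions $u$ and $u\tau=p+1-su$ are bounded and continuous. Passing to the limit in (S8) gives $G\big(u(\tau-\tau_0)\big)\le0$. Therefore $\tau\equiv\tau_0$. ∎

### S1.5. Proof of Theorem 4.2

In Equation (6), the functions $u$, $su$ and $\chi$ are polynomials in $y\in[0,1]$. As $\eta\to0$, they converge in $C^1$ to $y$, $1-y$ and $1/(p+1)-y$. This gives regularity and monotonicity for small $\eta$, whatever $f$ and $g$ are. Let $F=\mathcal N_p(0,I)$.

*Step 1: an identity at every root.* We have $y=\omega_{p+1}^2$ and $(1+\eta f)\,\omega\omega^T=u\,(z,1)(z,1)^T$. At a root, therefore,

$$
P\big[(1+\eta f)\,\omega\omega^T\big]=\frac{I_{p+1}}{p+1}+\eta\operatorname{diag}\Big(\frac{Pg}p\,I_p,\ Pf-Pg\Big).
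$$

Here the last diagonal entry follows by taking traces. For a unit vector $n$ with $t=n_{p+1}^2$, we obtain

$$
P(n\cdot\omega)^2-\frac1{p+1}=\eta\,PJ_n,\qquad 
J_n(\omega)=\big(t-(n\cdot\omega)^2\big)f(y)+\Big(\frac{1-t}p-t\Big)g(y). \tag{S9}
$$

*Step 2: choice of $f$ and $g$.* Let $R$ be chi-squared with $p-1$ degrees of freedom. Put $\xi=1/(1+vR)$, where $v>0$ is the unique number with $\mathbb E\xi=1/p$. For $t\in[0,1]$, let $Y_t=(1-t)\xi$ and

$$
\Lambda(t)=pt\,\mathbb Ef(Y_t)-(1-t)f(t)+\Big(\frac{1-t}p-t\Big)\big(g(t)+p\,\mathbb Eg(Y_t)\big).
$$

We claim that some polynomials $f,g$ make $\Lambda$ strictly positive on $[0,1]$.

Suppose not. The functions $\Lambda$ then form a linear subspace of $C[0,1]$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a random variable $T$ in $[0,1]$ with $\mathbb E\Lambda(T)=0$ for all $f,g$. Take $T$ independent of $\xi$, and write

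$$
a_k=\mathbb ET^k,\qquad b_k=\mathbb E(1-T)^k,\qquad m_k=\mathbb E\xi^k.
$$

For $k\ge0$, the choices $(f,g)=((1+1/p)y^k,\,y^k)$ and $(f,g)=(y^k,0)$ give, respectively,

$$
a_k=m_kb_k,\qquad a_k-a_{k+1}=p\,m_k(b_k-b_{k+1}). \tag{S10}
$$

We derive incompatible lower and upper bounds on $a_k$.

For the lower bound, the first identity gives $a_1=1/(p+1)$, so all $a_k$ and $b_k$ are positive. Dividing the second identity by the first and using the arithmetic–geometric mean inequality,

$$
\frac{b_{k+1}}{b_k}=\frac{p-1}p+\frac1p\,\frac{a_{k+1}}{a_k}\ge\Big(\frac{a_{k+1}}{a_k}\Big)^{1/p}.
$$

Hence $b_k\ge a_k^{1/p}$, and so $a_k\ge m_k^{p/(p-1)}$. Since $m_k\ge\mathbb Ee^{-kvR}=(1+2kv)^{-(p-1)/2}$, we get

$$
a_k\ge(1+2kv)^{-p/2}. \tag{S11}
$$

For the upper bound, the first identity in (S10) says that $T$ has the same law as $(1-T)\xi$. Suppose that for some $\kappa\ge0$ we have $\mathbb P(1-T\le x)\le Cx^\kappa$ for all $x>0$. Then

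$$
\mathbb P(T\le x)=\mathbb P(1-T\le x/\xi)\le Cx^\kappa\,\mathbb E\xi^{-\kappa},
$$

and the last expectation is finite. The event $(1-T)\xi\ge1-x$ implies both $T\le x$ and $1-\xi\le x$. Since $\mathbb P(1-\xi\le x)=O(x^{1/2})$, it follows that

$$
\mathbb P(1-T\le x)\le\mathbb P(T\le x)\,\mathbb P(1-\xi\le x)\le C'x^{\kappa+1/2}.
$$

Starting from $\kappa=0$, we obtain such a bound for arbitrarily large $\kappa$. Thus

$$
a_k\le\mathbb P(1-T\le k^{-1/2})+e^{-\sqrt k}
$$

decays faster than every power of $k$. This contradicts (S11) and proves the claim.

Fix such $f$ and $g$, and put

$$
\gamma=\frac{\min\Lambda}{2(p+1)},\qquad\varepsilon_\eta=\frac1{p+1}+\gamma\eta.
$$

*Step 3: for small $\eta>0$, the roots at level $\varepsilon_\eta$ lie in a compact set.* Suppose this fails along a sequence $\eta_j\downarrow0$. By Lemma S1, for each $j$ there are a distribution $P_j=(1-\varepsilon_{\eta_j})F+\varepsilon_{\eta_j}Q_j$, a root $\theta_j$ and a unit vector $n_j$ with $F(n_j\cdot\omega)^2\le\eta_j^2$. Equation (S9) gives

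$$
P_jJ_{n_j}\le\gamma+\eta_j. \tag{S12}
$$

Pass to a subsequence along which $n_j\to n$, $M_{\theta_j}\to M\neq0$, and the law of $\omega$ under $Q_j$ converges weakly to some $\bar Q$. The law of $\omega$ under $F$ converges to the law $G$ of $M\tilde x/|M\tilde x|$, which is carried by $n^\perp$.

The matrix identity of Step 1 becomes $p\,G(\omega\omega^T)+\bar Q(\omega\omega^T)=I_{p+1}$. Evaluating it in the direction $n$ shows that $\bar Q$ is carried by $\{\pm n\}$. Hence

$$
G(\omega\omega^T)=(I_{p+1}-nn^T)/p. \tag{S13}
$$

Let $t=n_{p+1}^2$. We show that the law of $y$ under $G$ is that of $Y_t$. By (S13), $Gy=(1-t)/p$, which settles the case $t=1$.

If $t<1$, the last row of $M$ is $(0,\dots,0,m)$ with $m>0$. Thus $M\tilde x=m(z,1)$, where $z$ is Gaussian on a hyperplane $\{e\cdot z=-a\}$ and $1-t=1/(1+a^2)$. Write $z=-ae+\sqrt{1+a^2}\,w$ with $w\in e^\perp$. In orthonormal coordinates on $n^\perp$ whose last axis is $(-ae,1)/\sqrt{1+a^2}$, we have

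$$
\omega=(w,1)/\sqrt{1+|w|^2}.
$$

Equation (S13) now says that the Gaussian vector $w$ is nondegenerate, and that $(0,I)$ solves the Cauchy equations (5) for its law in dimension $p-1$. By symmetry, equivariance and Theorem 2.1, the only Cauchy root for $\mathcal N_{p-1}(\mu',C)$ is $(\mu',C/v)$. Therefore $w\sim\mathcal N_{p-1}(0,vI)$, and $y=(1-t)/(1+|w|^2)$ has the law of $Y_t$.

It follows that

$$
P_jJ_{n_j}\to\frac{p\,GJ_n+\bar QJ_n}{p+1}=\frac{\Lambda(t)}{p+1}\ge2\gamma,
$$

which contradicts (S12).

*Step 4: roots exist.* Fix a small $\eta>0$ and $P=(1-\varepsilon_\eta)F+\varepsilon_\eta Q$. The map $\theta\mapsto\int\Psi\,dP$ is continuous, and its domain and target have the same dimension. We compute its Brouwer degree by two deformations.

First deform $Q$ linearly to $F$. By Step 3, the roots stay in a compact set. Then decrease $\eta$ to zero with $P=F$. By (S9), every root along this path has $F(n\cdot\omega)^2\ge1/(2p+2)$ for all unit vectors $n$. By Lemma S1, these roots also stay in a compact set.

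At the end of the deformation, Theorem 2.1 gives exactly one root, and $z$ is spherical Gaussian there. Parametrize $\theta$ by the mean and covariance of $z$, and differentiate the Gaussian density. By symmetry, the Jacobian is block diagonal in location, shape and scale. Its blocks are positive multiples of the identity times $\mathbb E[us]$, $\mathbb E[us^2]$ and $\operatorname{Cov}(\chi(s),s)$, respectively. All three numbers are positive, so the degree is $\pm1$.

By homotopy invariance, the original equations have a root. Hence $\varepsilon_\eta$ is safe at $F$. ∎

### S1.6. Proof of Proposition 5.1

The score extends continuously to the circle $\mathbb R\cup\{\infty\}$. It has no zero there, because its first component vanishes only at $0$ and $\infty$, where $\chi\ne0$. Thus $\inf|\Psi|>0$.

Suppose a sequence of roots at level $\varepsilon$ leaves every compact set. By Lemma S1, along a subsequence $z$ converges to one and the same point of the circle for almost every $x$. Equation (1) then gives

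$$
(1-\varepsilon)\inf|\Psi|\le\varepsilon\sup|\Psi|.
$$

So below the stated level, all roots lie in a compact set.

For existence, first deform $Q$ to $F$. Then deform $\Psi$ linearly to a Cauchy score and $F$ linearly to $\mathcal N(0,1)$. The intermediate scores have no zero on the circle, so the same argument keeps the roots in a compact set throughout. The degree computation in Step 4 of Section S1.5, without the shape block, gives a root. ∎
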